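# Approximation Thresholds of Bottleneck Communication Delay on Exponential Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Exponential and 1-peer exponential graphs are standard network (NW) topologies for decentralized learning. Hata & Niwa (2026) asked how to assign them to $n$ physical nodes so that the Bottleneck Communication Delay (BCD) is small. We determine how well this can be done. Every assignment is a $\lceil\log_2 n\rceil$-approximation, and we prove that this is nearly optimal: under the Exponential Time Hypothesis, no polynomial-time solver achieves ratio $(\log n)^{1-\varepsilon}$ for either topology. Euclidean delays change the answer. For the exponential graph we give an $O(\sqrt{\log n\log\log n})$-approximation in every dimension, and we rule out ratio $(\log n)^{1/2-\varepsilon}$. The lower bounds come from a reduction that iterates a zero-knowledge game and controls arbitrary bijections from the Boolean cube by an entropy argument.

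## 1. Introduction

In synchronous decentralized learning, a communication round ends when its slowest link has finished. The running time therefore depends on which physical node plays which role in the NW topology. Hata & Niwa (2026) formalized this as BCD minimization. Their main targets were the exponential graph (Assran et al., 2019) and the 1-peer exponential graph (Ying et al., 2021), which mix quickly using few links.

Their solver, BTSP-MSR, has worst-case guarantees $O(n)$ and $O(n/\log n)$ on these two topologies. The guarantees improve to roughly their square roots under two assumptions: Euclidean delays, and weakly correlated directions along a bottleneck tour. Their NP-hardness proof concerns the ring. It thus remained open whether exponential graphs admit a constant-factor solver, or even an exact one.

We resolve this question with the following thresholds. The lower bounds assume the Exponential Time Hypothesis (ETH) and hold for every $\varepsilon>0$.

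| Delays | NW topology | Achievable ratio | Unachievable ratio |
|---|---|---|---|
| Any metric | Exp. | $\lceil\log_2 n\rceil$ | $(\log n)^{1-\varepsilon}$ |
| Any metric | 1-peer Exp. | $\lceil\log_2 n\rceil$ | $(\log n)^{1-\varepsilon}$ |
| Euclidean | Exp. | $O(\sqrt{\log n\log\log n})$ | $(\log n)^{1/2-\varepsilon}$ |

The paper makes two contributions.

**Nearly Tight Inapproximability (Sec. 4.1–4.2).** We construct physical NWs whose optimal BCD is either at most $(\log n)^{\varepsilon}$ or at least $(\log n)^{1-\varepsilon}$, and show that the two cases are hard to distinguish (Theorems 1 and 2). The gap holds even for the average link delay. It therefore also gives the threshold for index assignment in vector quantization (Corollary 1).

**A Nearly Optimal Solver for Euclidean Delays (Sec. 4.3).** We give a deterministic solver whose guarantee needs no assumption on the dimension, the node distribution, or edge directions (Theorem 3).

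## 2. Problem Formulation

**(a) BCD on Exponential Graphs.** Logarithms are binary, and $k=\lceil\log n\rceil\ge2$. A physical NW is a set $X$ of $n$ nodes with a metric $d$. An *assignment* is a bijection $\pi:\mathbb Z_n\to X$. For $0\le l<k$, let $\beta_l(\pi)=\max_i d(\pi(i),\pi(i+2^l))$. The BCDs of the exponential and 1-peer exponential graphs are

$$\varphi_{\rm exp}(\pi)=\max_l\beta_l(\pi),\qquad \varphi_{\rm 1p}(\pi)=\frac1k\sum_l\beta_l(\pi).$$

**Proposition 1.** *Every assignment is a $k$-approximation for both objectives.*

*Proof.* Every element of $\mathbb Z_n$ is a sum of distinct powers $2^l$ with $l<k$. Hence $\operatorname{diam}X\le k\varphi_{\rm 1p}(\pi)\le k\varphi_{\rm exp}(\pi)$ for all $\pi$. Neither objective ever exceeds $\operatorname{diam}X$. $\square$

**(b) Relation to the Boolean Cube.** For a bijection $f:\{0,1\}^k\to X$, the *length* of a cube edge $\{x,x'\}$ is $d(f(x),f(x'))$. Let $L(f)$ be the average edge length.

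**Proposition 2.** *Let $n=2^k$. If some bijection $f$ has all edge lengths at most $L$, then $\min_\pi\varphi_{\rm exp}(\pi)\le 2L$. Moreover, $\min_\pi\varphi_{\rm 1p}(\pi)\ge\min_fL(f)$.*

*Proof.* Adding $2^l$ modulo $2^k$ flips a contiguous block of binary digits. It therefore changes at most two digits of the Gray code $i\oplus\lfloor i/2\rfloor$. Composing $f$ with the Gray code proves the first claim. For the second, regard $\pi$ as a function of the binary digits. A cube edge in direction $l$ then has length at most $\beta_l(\pi)$. $\square$

**(c) Assumptions.** ETH implies that satisfiability of 3-CNF formulas with $N$ clauses cannot be decided in time $2^{o(N)}$ (Impagliazzo et al., 2001). Our solver uses only the first of the two assumptions of Hata & Niwa (2026).

**Assumption 1** (Euclidean Delays)**.** The nodes have given positions $u_p$ in a Euclidean space of any dimension, and $d(p,p')=c_1\|u_p-u_{p'}\|+c_0$ for $p\ne p'$, where $c_1>0$ and $c_0\ge0$.

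## 3. Related Works

**(a) Node Assignment.** On the ring, BCD minimization is the bottleneck TSP, which has a 2-approximation (Parker & Rardin, 1984). Marfoq et al. (2020) design rings and trees for a cycle-time objective. Hata & Niwa (2026) treat circulant digraphs. We know of no earlier inapproximability result for either exponential topology.

**(b) Maps from the Cube.** Index assignment labels Euclidean codevectors by cube vertices so that bit errors cause little distortion (e.g., Knagenhjelm & Agrell, 1996). Lipschitz bijections and sampling lower bounds have been studied for specific targets (Benjamini et al., 2014; Lovett & Viola, 2012). Here the target is the input, and we prove that the existence of a good bijection is hard to decide.

**(c) Techniques.** Feeding the outputs of one game into the next follows the iterated games of Balliu et al. (2024). Exponentially large instances made of partial assignments appear in birthday repetition (Aaronson et al., 2014). Our gadget is a simple zero-knowledge PCP in the spirit of Kilian et al. (1997). It combines additive sharing, as in Ishai et al. (2003), with the parity constraints of Tseitin (1968). Decorrelation by conditioning is the pinning method (Montanari, 2008; Raghavendra & Tan, 2012). The solver rests on the inequalities of Enflo (1969) and Harper (1966).

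## 4. Approximation Thresholds

In our hard NWs, a physical node is a transcript of a game among $m\approx k^{1-\varepsilon}$ players. The delay between two transcripts counts the players whose states differ. The game has constantly many layers. In each layer, a player's state determines its questions about an encoded formula, and the answers are appended to its state.

If the formula is satisfiable, the players can answer from fixed proof strings. Changing one random bit then affects few players. Zero knowledge lets us list the transcripts without knowing a satisfying assignment. If the formula is unsatisfiable, consistent answers must depend on other players' questions, and changes spread from layer to layer.

### 4.1. Construction of Hard Physical NWs

The lemmas of this subsection are proved in Appendix B.

**(a) A Localized Formula.**

**Lemma 1** (Localization)**.** *A 3-CNF formula with $N$ clauses can be converted in polynomial time into an equisatisfiable 3-CNF formula $\Phi$, with variables and clauses placed at points of $\mathbb F_2^\nu$, where $N\le2^\nu\le N\log^{O(1)}N$, such that:*

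1. *Every point carries $O(\nu)$ variables and between $1$ and $O(\nu)$ clauses.*
2. *The variables of a clause lie within Hamming distance $1$ of it.*
3. *If $\Phi$ is unsatisfiable, every truth assignment violates clauses at an $\Omega(1/\nu)$ fraction of the points.*

**(b) Parameters.** Fix an integer $D\ge1$ and then a sufficiently small $\delta>0$. Throughout, $N$ is large in terms of both. Put

$$G=D(2^D+1),\qquad T=DG,\qquad P=2^{\lceil\delta\nu\rceil},$$
$$\kappa_T=P^3,\qquad q_t=P\kappa_t,\qquad \kappa_{t-1}=q_t^{11}\quad(1\le t\le T).$$

We write $a\lesssim b$ if $a\le P^Cb$ for a constant $C$ depending only on $D$. Thus $\kappa_t,q_t\lesssim1$. Every fixed polynomial in $\nu$ is at most $P$.

Let $V=\mathbb F_2^{\lfloor(\nu-\log\kappa_0)/(D+1)\rfloor}$ and write $\mathbb F_2^\nu=V^D\times V\times\mathbb F_2^\omega$, so that $\omega\ge\log\kappa_0$. The *players* are the $m=|V|^D$ elements of $V^D$. Put

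$$M_t=\frac{2^\nu}{m\kappa_t},\qquad k=mP\sum_{t=0}^TM_t .$$

These definitions give

$$\frac{2^\nu}{P^2}\le k\le\frac{2^{\nu+1}}{P^2},\qquad k\lesssim mPM_0,\qquad m\lesssim k^{D/(D+1)}\lesssim m.\tag{1}$$

Fix a multiset $S\subseteq V^D$ of size $\nu^{O(1)}$ on which every nontrivial character has mean at most $\nu^{-2}$ in absolute value. It can be built in polynomial time (Alon et al., 1992). If $\Omega\subseteq V^D$ has density $\theta$, then $g\mapsto\mathbb E_{s\in S}1_\Omega(g+s)$ has variance at most $\nu^{-4}\theta$ by Parseval's identity. Chebyshev's inequality gives

$$\Pr_g[(g+S)\cap\Omega=\emptyset]\le\nu^{-3}\qquad\text{whenever }\theta\ge1/\nu.\tag{2}$$

**(c) Bits and Checks.** Let $r=4(\nu+1)|S|$. Represent each variable of $\Phi$ as the sum in $\mathbb F_2$ of $r$ *shares*. For the $j$-th literal of a clause $C$, let $\lambda^j_1,\dots,\lambda^j_r$ be the shares of its variable, with $1$ added to the first share if the literal is positive. Their sum is $1$ exactly when the literal is false.

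Give $C$ one *edge bit* $\xi_{C,\{\alpha,\alpha'\}}$ for each edge of the complete graph on $[r]^3$. For each vertex $\alpha\in[r]^3$, introduce the *check*

$$\sum_{\alpha'\ne\alpha}\xi_{C,\{\alpha,\alpha'\}}=\lambda^1_{\alpha_1}\lambda^2_{\alpha_2}\lambda^3_{\alpha_3}.\tag{3}$$

Summing over $\alpha$ shows that if all checks of $C$ hold, then $C$ is satisfied. Shares and edge bits are both called *bits*. Each bit and check is placed at the point of its variable or clause.

**(d) One Layer.** Layer $t\in[T]$ has *direction* $j=1+((T-t)\bmod D)$. For $b\in V$, let $b^{(j)}\in V^D$ have $b$ in coordinate $j$ and zero elsewhere.

Group the points of $\mathbb F_2^\nu$ into $mM_t$ *stations* by forgetting the last $\log\kappa_t$ binary digits. A station has the form $(g,b,w)$ with $g\in V^D$ and $b\in V$. Its *neighbors* are itself and the stations at Hamming distance $1$. List its bits in one menu and its checks in another, repeating entries so that each menu has length $q_t$.

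For each $s\in S$, this station has

- a *bit port*, owned by player $g+s$, and
- a *check port*, owned by player $g+b^{(j)}+s$.

Each player owns $\Gamma_t=2|S|M_t$ ports. A *question* $a\in[q_t]$ at a port selects a menu entry. The *answer* is a value for the selected bit, or values for all bits of the selected check. Given a question at every port, a tuple of answers is *valid* if all answers agree on common bits and satisfy the selected checks.

**Lemma 2** (Zero Knowledge with Local Seeds)**.** *For any questions in layer $t$, the number of valid tuples is a power of two that divides $2^{mPM_t}$. If $\Phi$ is satisfiable, there is a map from seeds in $\{0,1\}^{mPM_t}$ to values of all bits such that, for any questions:*

1. *A uniform seed yields a uniform valid tuple.*
2. *Flipping one digit of the seed changes the answers of at most $P$ ports.*

**(e) The Physical NW.** Player $i$ starts with an arbitrary state $z_i^0\in\{0,1\}^{PM_0}$. In layer $t$, it asks question $c_e(z_i^{t-1})$ at its port $e$, where $c$ is the code defined below. A valid tuple of answers is chosen. The player appends its answers, padded with zeros to $PM_t$ digits, and obtains $z_i^t$. Any outcome $(z_i^T)_i$ of this process is a *transcript*.

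The code of layer $t$ maps states to $[q_t]^{\Gamma_t}$ so that

$$\text{distinct states receive the same question at no more than }(q_t^{-1}+q_t^{-5})\Gamma_t\text{ ports.}\tag{4}$$

It can be chosen greedily in time $2^{O(k)}$. Indeed, $z_i^{t-1}$ has at most $2PM_{t-1}\le q_t^{-10}\Gamma_t$ digits. By Hoeffding's inequality, a random word violates (4) against a given word with probability at most $\exp(-2q_t^{-10}\Gamma_t)$.

If a transcript's questions admit $2^{e_t}$ valid tuples in layer $t$, put $\prod_{t=1}^T2^{mPM_t-e_t}$ copies of it into $X$. Then $|X|=2^k$, and the initial states of a uniform node are jointly uniform. For distinct nodes, define

$$d(p,p')=1+\#\{i:z_i^T(p)\ne z_i^T(p')\}.\tag{5}$$

### 4.2. Inapproximability of BCD

All results of this subsection are proved in Appendix C.

Fix any bijection $f:\{0,1\}^k\to X$. Let $x$ be uniform, and let $z_i^t$ now denote the states in $f(x)$. A *partial copy* of layer $t$ is a family of random variables $\hat z_i\in\{z_i^t,\perp\}$. Its *erasure rate* is $\mathbb E_i\Pr[\hat z_i=\perp]$. All random variables have finite range, and $H$ denotes Shannon entropy.

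The first lemma says that descending one layer makes side information common to all players along one more direction.

**Lemma 3** (Sharing Side Information)**.** *Let $\Phi$ be unsatisfiable, let layer $t\ge1$ have direction $j$, and let $\hat z$ be a partial copy of it. Let $W$ and $(Y_i)$ be random variables with $Y_i=Y_{i'}$ whenever $i,i'$ agree in coordinates $j,\dots,D$. Suppose that, for some $B,h\ge1$,*

$$\mathbb E_iH(Y_i\mid W)\le B,\qquad\mathbb E_iH(\hat z_i\mid Y_i,W)\le h.$$

*Then there are a partial copy $\hat z'$ of layer $t-1$ and random variables $(Y_i')$, with $Y'_i=Y'_{i'}$ whenever $i,i'$ agree in coordinates $j+1,\dots,D$, such that*

$$\mathbb E_iH(Y'_i\mid W)\lesssim(B+h)^2,\qquad\mathbb E_iH(\hat z'_i\mid Y'_i,W)\lesssim h^2.$$

*The erasure rate increases by at most $2/\nu$.*

The second lemma passes from a small random subcube to a larger one. Put $K=\lceil k^{1/(G+2^D+1)}\rceil$. Independently of $x$, choose $A_0\subseteq\dots\subseteq A_G=[k]$, where $A_\ell$ retains each element of $A_{\ell+1}$ independently with probability $1/K$. Let $W_\ell=(A_\ell,x_{[k]\setminus A_\ell})$.

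**Lemma 4** (Enlarging the Subcube)**.** *For every partial copy $\hat z$, every tuple $R$ of $B$ players, and $0\le\ell<G$,*

$$H(\hat z_R\mid W_{\ell+1})\le2K\big(H(\hat z_R\mid W_\ell)+2B\big).$$

If $L(f)$ is small, most final states are nearly constant on the smallest subcube. Alternating the two lemmas then compresses the initial states on the whole cube, which is impossible because they are uniform.

**Theorem 1** (Gap Theorem)**.** *For every $\varepsilon\in(0,1)$ there is $\delta>0$ with the following property. A 3-CNF formula with sufficiently many clauses $N$ can be converted, deterministically and in time $2^{O(k)}$, into a metric space $X$ with $n=2^k$ nodes, where $N^{1/2}\le k\le N^{1-\delta}$, such that:*

1. *If the formula is satisfiable, some bijection $f:\{0,1\}^k\to X$ has all edge lengths at most $k^\varepsilon$.*
2. *Otherwise, every bijection has $L(f)\ge k^{1-\varepsilon}$.*
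3. *The diameter is at most $k$, and $2d$ is the Hamming distance between explicit vectors in $\{0,1\}^{2n}$.*

**Theorem 2** (Inapproximability of BCD)**.** *Assume ETH and let $\varepsilon>0$. For each of $\varphi_{\rm exp}$ and $\varphi_{\rm 1p}$, no polynomial-time algorithm has ratio $(\log n)^{1-\varepsilon}$ on all metrics, or ratio $(\log n)^{1/2-\varepsilon}$ under Assumption 1. Both statements extend to running time $2^{(\log n)^{1+\delta}}$ for some $\delta=\delta(\varepsilon)>0$.*

**Corollary 1** (Index Assignment)**.** *Consider labeling $2^k$ Euclidean vectors by $\{0,1\}^k$ to minimize the mean squared error caused by one random bit flip. Every labeling is a $k$-approximation. Under ETH, no polynomial-time algorithm has ratio $k^{1-\varepsilon}$ for any $\varepsilon>0$.*

### 4.3. A Matching Solver for Euclidean Delays

Under Assumption 1, almost all nodes lie in a ball of radius $O(\sqrt{k\log k})$ times the optimum. The solver routes each remaining node to this core and reserves a small ball of the exponential graph for the route. A matching then turns this template into a bijection.

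Put $\Delta=2k+1$ and $\rho=\lceil4\sqrt{k\log\Delta}\rceil+1$. We identify nodes with their positions, keeping multiplicities.

---

**Algorithm 1** Core-and-Route Assignment for the Exponential Graph

If all positions coincide, return any assignment. Otherwise, for each positive pairwise Euclidean distance, rescale it to $1$ and run Steps 1–4. Abandon that scale if a step fails. Return the best assignment found.

1. **Core.** Find $o\in X$ such that $F=\{p:\|p-o\|>2\rho\}$ has size at most $\Delta^{-36}n$.
2. **Routes.** Set $F'=F$ and repeat until $F'$ is empty:
   - Let $a$ be the largest integer with $|F'|\le\Delta^{-a^2}n$.
   - By maximum flow, find a *batch* of at least $|F'|/2$ routes $(p_0,\dots,p_{a-2})$ with $p_0\in F'$, $p_{a-2}\notin F$ and $\|p_j-p_{j-1}\|\le\rho$. For each $j$, the routes in the batch must have distinct $j$-th entries.
   - Remove their starting nodes from $F'$.
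3. **Template.** Choose pairwise disjoint balls in the undirected exponential graph, one of radius $a-2$ for each route, greedily from largest to smallest. Set $\psi(i)=p_j$ if $i$ is at distance $j$ from the center of that route's ball. Set $\psi(i)=o$ outside all balls.
4. **Matching.** Find a bijection $\pi$ with $\|\pi(i)-\psi(i)\|\le2\rho$ for all $i$.

---

**Theorem 3** (Approximation Ratio under Euclidean Delays)**.** *Under Assumption 1, Algorithm 1 runs in polynomial time and approximates $\min_\pi\varphi_{\rm exp}(\pi)$ within a factor $8\rho=O(\sqrt{\log n\log\log n})$.*

The proof is in Appendix D. It does not require $n$ to be a power of two. By Theorem 2, the exponent $1/2$ is optimal under ETH.

## 5. Conclusion

On general metrics, efficient solvers for exponential and 1-peer exponential graphs have nearly the same worst-case ratio as an arbitrary assignment. Substantially better guarantees must use structure in the delays. For the exponential graph, Euclidean structure alone lowers the optimal exponent of $\log n$ from $1$ to exactly $1/2$.

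# A. Limitations and Future Work

**Fixed dimension.** The Euclidean lower bound uses a dimension that grows with $n$. The threshold in the plane remains open.

**Euclidean delays on the 1-peer graph.** Here our results place the optimal exponent of $\log n$ between $1/2$ and $1$.

**Asymptotic nature.** The thresholds are tight up to factors $(\log n)^{o(1)}$. The constants in Theorem 3 are large, and we make no claim about performance at practical NW sizes.

# B. Proofs of Lemmas 1 and 2 (Sec. 4.1)

## B.1. Proof of Lemma 1

*Proof.* We use two known results.

The first is the quasilinear PCP theorem (Dinur, 2007), followed by degree reduction (Papadimitriou & Yannakakis, 1991). In polynomial time it gives an equisatisfiable 3-CNF formula with $N_1$ clauses, where $N\le N_1\le N\log^{O(1)}N$. Each variable occurs $O(1)$ times. In the unsatisfiable case, every truth assignment violates $\Omega(N_1)$ clauses.

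The second is that every permutation of $\mathbb F_2^\nu$ is an efficiently computable composition of $2\nu-1$ permutations, each moving every point by Hamming distance at most $1$ (Beneš, 1965).

Let $2^\nu$ be the least power of two that is at least $3N_1$. Place the variables at distinct points, and likewise the clauses. Split the variable–clause incidences into $O(1)$ matchings, extend each to a permutation, and route it. Each incidence receives a walk of $2\nu-1$ steps, and each point is visited $O(\nu)$ times.

After each step, place a fresh copy of the variable and two clauses equating it with the previous copy. Let each original clause use the final copies. Add a tautology on a fresh variable at every point, and repeat literals in short clauses. Properties 1 and 2 and equisatisfiability are immediate.

Each original clause violated by the original variables forces a violation in its modified version or on one of its own walks. So an unsatisfiable instance always has $\Omega(N_1)$ violated clauses. These occupy $\Omega(2^\nu/\nu)$ points. $\square$

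## B.2. Proof of Lemma 2

*Proof.* Fix the questions, and call a bit *read* if it occurs in some answer. At most $|S|+3(\nu+1)|S|<r$ shares of each variable are read. For a clause $C$, let $Q_C\subseteq[r]^3$ be its selected checks, so $|Q_C|\le|S|$. Its read edges are those meeting $Q_C$ and at most $|S|$ others.

**Counting.** For each $C$, fix a vertex outside $Q_C$. The selected checks determine the edges joining $Q_C$ to that vertex, and all other read bits are free. So the number of valid tuples is a power of two. Its logarithm is at most the total answer length, which is at most $mPM_t$. Every choice of the read shares has equally many valid completions.

**An ideal distribution.** Fix a satisfying assignment. Choose the shares uniformly subject to their sums. Then, independently for each clause, choose its edge bits uniformly subject to all of its checks.

On a connected graph, prescribed vertex parities with sum zero can always be realized by edge bits, and the number of realizations does not depend on the parities. The right-hand sides of (3) sum to zero, so this distribution is well defined.

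The read shares are uniform, because every variable has an unread share. Now fix all shares. The unread edges of $C$ form a connected graph on $[r]^3\setminus Q_C$. Any values of the read edges that satisfy the selected checks leave residual parities with sum zero on this graph. All such values therefore have equally many extensions. Hence the answers are uniform among valid tuples.

**Short seeds.** The ideal distribution is generated by independent coins: the first $r-1$ shares of each variable, and the edges of each clause that avoid one fixed vertex. An answer depends only on the coins of one variable, or on those of one clause and its variables. These coins lie at neighbors of the port's station.

For fixed questions, the answers therefore depend on a fixed set of coins, with at most $R=\nu^{O(1)}$ of them at each station. A station has at most $2^{2\nu}$ coins. Generate them $R$-wise independently, by taking one binary digit of each value of a random polynomial of degree less than $R$ over $\mathbb F_{2^{2\nu}}$. This uses $2\nu R\le P$ seed digits, and we pad to $P$. With independent seeds at different stations, the distribution of the answers is unchanged.

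Finally, a station's seed affects only the ports of its neighbors. There are at most $2(\nu+1)|S|\le P$ of these. $\square$

# C. Inapproximability Analyses (Sec. 4.2)

## C.1. Proof of Lemma 3

*Proof.* Write $q=q_t$, $\Gamma=\Gamma_t$ and $\gamma=q^{-4}$. Recall that $q\ge P^4$. We first make the players at a typical station nearly independent. We then show that few players can have unpredictable questions. Finally, the code turns predictable questions into short lists of states.

**Step 1: Pinning.** Let $S^+$ be the set of points of $V^D$ within binary Hamming distance $1$ of $S$, so $|S^+|\le P$. Put $\mathsf Y_g=(Y_{g+s})_{s\in S^+}$ and $\mathsf Z_g=(\hat z_{g+s})_{s\in S^+}$. Then

$$\mathbb E_gH(\mathsf Y_g\mid W)\le PB,\qquad\mathbb E_gH(\mathsf Z_g\mid\mathsf Y_g,W)\le Ph.$$

Let $g[v]$ denote $g$ with coordinate $j$ replaced by $v\in V$. Put

$$\Lambda_1=\lceil6\gamma^{-12}P(B+h)\rceil,\qquad\Lambda_2=\lceil6\gamma^{-12}Ph\rceil.$$

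Choose $0\le n_1<\Lambda_1$ and $0\le n_2<\Lambda_2$, and then $v_1,\dots,v_{n_1},v'_1,\dots,v'_{n_2}\in V$, all uniformly and independently. Entropies are computed with these choices fixed and then averaged over them. Define

$$\mathcal F_g=\Big(W,\ (\mathsf Y_{g[v_a]})_{a\le n_1},\ (\mathsf Y_{g[v'_a]},\mathsf Z_{g[v'_a]})_{a\le n_2}\Big).$$

Let $\mathcal Y_g$ consist of all $\mathsf Y$-components of $\mathcal F_g$. Neither depends on coordinate $j$ of $g$.

Take $g\in V^D$ and $b\in V$ uniformly, and put $g'=g+b^{(j)}$. Then $g$, $g'$ and the pinned indices are independent uniform points of a random line in direction $j$. By the chain rule,

$$I(\mathsf Z_g;\mathsf Z_{g'}\mid\mathcal F_g)\le I(\mathsf Y_g;\mathsf Y_{g'},\mathsf Z_{g'}\mid\mathcal F_g)+I(\mathsf Z_g;\mathsf Y_{g'},\mathsf Z_{g'}\mid\mathsf Y_g,\mathcal F_g).$$

On average, the first term is the decrease of $\mathbb EH(\mathsf Y_{g'},\mathsf Z_{g'}\mid\mathcal F_g)$ when $n_1$ increases by one. By telescoping, its mean is at most $P(B+h)/\Lambda_1$. The second term is the decrease of $\mathbb EH(\mathsf Z_g\mid\mathsf Y_g,\mathcal F_g)$ when $n_2$ increases by one, so its mean is at most $Ph/\Lambda_2$. The sum is at most $\gamma^{12}/3$.

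By subadditivity, the means of $H(\mathcal Y_g\mid W)$ and $H(\mathcal F_g\mid\mathcal Y_g,W)$ are at most $(\Lambda_1+\Lambda_2)PB$ and $\Lambda_2Ph$, respectively. Fix the pins so that all three bounds hold up to a factor $3$. In particular,

$$\mathbb E_{g,b}\,I(\mathsf Z_g;\mathsf Z_{g+b^{(j)}}\mid\mathcal F_g)\le\gamma^{12}.\tag{6}$$

Put $\mathcal F_i^*=(\mathcal F_{i+s})_{s\in S^+}$ and $Y_i'=(\mathcal Y_{i+s})_{s\in S^+}$. Every component of $Y_i'$ has the form $Y_{(i+s)[v]+s'}$. Thus $Y_i'$ depends on $i$ only through coordinates $j+1,\dots,D$. Moreover,

$$\mathbb E_iH(Y_i'\mid W)\lesssim(B+h)^2,\qquad\mathbb E_iH(\mathcal F_i^*\mid Y_i',W)\lesssim h^2.\tag{7}$$

**Step 2: Few players are unpredictable.** For a port $e$ of player $i$, let $E(e,a)$ be the event that $\hat z_i\ne\perp$ and the question at $e$ is $a$. For a bit port, let $E(e,a,y)$ also require the answer to be $y$. These events are determined by $\hat z_i$.

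Call $e$ *full* if $\Pr[E(e,a)\mid\mathcal F_i^*]\ge2\gamma$ for every $a\in[q]$. Call $i$ *wild* if fewer than $\Gamma/P$ of its ports are not full. Both properties are determined by $\mathcal F_i^*$. We claim that

$$\mathbb E_i\Pr[i\text{ is wild}]\le1/\nu+2/q.\tag{8}$$

Consider a station $\sigma=(g,b,w)$ and put $g'=g+b^{(j)}$. Its *relevant events* are

- the events $E(e,a)$ of its check ports, which are determined by $\mathsf Z_{g'}$, and
- the events $E(e,a,y)$ of its neighbors' bit ports, which are determined by $\mathsf Z_g$.

There are at most $q^2$ of them. For the owner $i$ of any of these ports, $\mathcal F_g=\mathcal F_{g'}$ is a component of $\mathcal F_i^*$. At a given outcome, call $\sigma$ *regular* if both of the following hold:

- **(R1)** Given the value of $\mathcal F_g$, the law of $(\mathsf Z_g,\mathsf Z_{g'})$ is within total variation distance $\gamma^5$ of the product of its marginals.
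- **(R2)** Every relevant event $E$, with owner $i$, that satisfies $\Pr[E\mid\mathcal F_i^*]\ge\gamma$ also satisfies $\Pr[E\mid\mathcal F_g]\ge\gamma^2$.

By (6) and the inequalities of Pinsker and Jensen, the distance in (R1) has mean at most $\gamma^6$ over stations and outcomes. So (R1) fails with average probability at most $\gamma$. By Markov's inequality conditional on $\mathcal F_g$, each relevant event violates (R2) with probability at most $\gamma$. The expected fraction of irregular stations is thus at most $2q^{-2}$. With probability at least $1-2/q$, this fraction is at most $1/q$.

Fix such an outcome. To prove (8), suppose for a contradiction that at least a $1/\nu$ fraction of the players is wild.

By (2), all but a $\nu^{-3}$ fraction of the stations have a bit port with a wild owner. Wild players own at most $m\Gamma/P=(2|S|/P)mM_t$ ports that are not full. Hence all but a $2\nu^{-3}$ fraction of the stations have a full bit port. The same holds for check ports. Call a station *good* if it is regular, has a full check port, and each of its neighbors has a full bit port. All but an $O(\nu^{-2})$ fraction of the stations are good.

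We now assign a value to every bit $u$. If its station has a full bit port, choose such a port $e$, with owner $i$, and a question $a$ selecting $u$. Choose $\operatorname{val}(u)$ so that the event $E_u=E(e,a,\operatorname{val}(u))$ satisfies $\Pr[E_u\mid\mathcal F_i^*]\ge\gamma$. Give all other bits arbitrary values.

Take a check at a good station $(g,b,w)$. Let $e'$ be a full check port there, and let $a'$ select this check. By (R2), the event $E(e',a')$ has probability at least $\gamma^2$ given $\mathcal F_g$. So does $E_u$ for every bit $u$ of the check.

Let $E_u'$ be the event that $E(e',a')$ occurs and its answer gives $u$ a value other than $\operatorname{val}(u)$. Answers in a transcript agree on common bits, so $E_u$ and $E'_u$ are disjoint. By (R1), $\Pr[E_u'\mid\mathcal F_g]\le\gamma^5/\gamma^2=\gamma^3$.

The check has at most $P$ bits, and $P\gamma^3<\gamma^2$. Some outcome in $E(e',a')$ therefore gives an answer that agrees with $\operatorname{val}$ on all bits of the check. That answer satisfies the check, so $\operatorname{val}$ does too.

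Thus $\operatorname{val}$ satisfies every check at every good station. Summing shares gives a truth assignment that violates clauses at only an $O(\nu^{-2})$ fraction of the points. This contradicts Lemma 1 and proves (8).

**Step 3: Short lists.** Suppose that $i$ is not wild. For each of its ports $e$ that is not full, let $a_e$ be the first question with $\Pr[E(e,a_e)\mid\mathcal F_i^*]<2\gamma$. Let $\mathcal L_i$ be the set of strings $z$ for which $c_e(z)=a_e$ at no more than $\Gamma/(2Pq)$ of these ports. This list is determined by $\mathcal F_i^*$.

We bound its size by the usual proof of the Johnson bound. Define $\chi(z)\in\mathbb R^{\Gamma\times q}$ by $\chi(z)_{e,a}=1[c_e(z)=a]-1/q$. Then $\|\chi(z)\|^2\le\Gamma$. By (4), $\langle\chi(z),\chi(z')\rangle\le q^{-5}\Gamma$ for $z\ne z'$.

Let $\zeta$ be the indicator vector of the pairs $(e,a_e)$. It has between $\Gamma/P$ and $\Gamma$ ones. Hence $\langle\chi(z),\zeta\rangle\le-\Gamma/(2Pq)$ for all $z\in\mathcal L_i$. If the list is nonempty, Cauchy–Schwarz applied to the mean of these vectors gives

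$$\frac1{4P^2q^2}\le\frac1{|\mathcal L_i|}+q^{-5}.$$

Therefore $|\mathcal L_i|\le8P^2q^2$.

Set $\hat z_i'=z_i^{t-1}$ if $i$ is not wild and $z_i^{t-1}\in\mathcal L_i$. Otherwise set $\hat z_i'=\perp$. Then $H(\hat z_i'\mid\mathcal F_i^*)\lesssim1$, and (7) gives both entropy bounds.

A new erasure at a player that is not wild requires more than $\Gamma/(2Pq)$ of the events $E(e,a_e)$ to occur. By Markov's inequality conditional on $\mathcal F_i^*$, this has probability at most $4Pq\gamma$. With (8), the erasure rate increases by at most $1/\nu+2/q+4Pq\gamma\le2/\nu$. $\square$

## C.2. Proof of Lemma 4

*Proof.* We use small-set expansion in the cube (O'Donnell, 2014, Sec. 9.5). Start from a uniform point of a set of density $\mu$, and resample each coordinate independently with probability $1/K$. The result lies in the set with probability at most $\mu^{1/(2K-1)}\le\mu^{1/(2K)}$.

For $J\subseteq[B]$, let $z_J$ be the tuple of true states at positions $J$ of $R$. It is a function of $x$. Let $\mu_J$ be the conditional probability, given $W_{\ell+1}$, of the value that $z_J$ actually takes. Define $\mu_J'$ in the same way using $W_\ell$.

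Given $W_{\ell+1}$ and $z_J$, the point $x$ is uniform in a subset of density $\mu_J$ of a subcube. Small-set expansion gives $\mathbb E[\mu_J'\mid W_{\ell+1},z_J]\le\mu_J^{1/(2K)}$. Consequently,

$$\mathbb E\sum_{J\subseteq[B]}\mu_J'\,\mu_J^{-1/(2K)}\le2^B.$$

Let $J^*$ be the random set of unerased positions. Keeping only its term and applying Jensen's inequality yields

$$\mathbb E\log(1/\mu_{J^*})\le2K\big(\mathbb E\log(1/\mu'_{J^*})+B\big).$$

The variable $\hat z_R$ is equivalent to $(J^*,z_{J^*})$. Given $W_\ell$, its actual value has probability at most $\mu'_{J^*}$. Hence $\mathbb E\log(1/\mu'_{J^*})\le H(\hat z_R\mid W_\ell)$.

Finally, compare $\hat z_R$ with a uniform set $J$ followed by a sample of $z_J$ given $W_{\ell+1}$. Entropy is at most cross-entropy, so $H(\hat z_R\mid W_{\ell+1})\le B+\mathbb E\log(1/\mu_{J^*})$. Combining the last three inequalities proves the lemma. $\square$

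## C.3. Proof of Theorem 1

*Proof.* Choose $D$ with $2/(D+1)\le\varepsilon/2$, and use the construction of Sec. 4.1. For small $\delta$, (1) gives $N^{1/2}\le k\le N^{1-\delta}$. Transcripts are strings of length $k$, so $X$ can be listed in time $2^{O(k)}$.

The diameter is at most $m+1\le k$. Concatenate the indicator vector of a node with the indicator vectors of its $m$ final states. This uses $n+m2^{k/m}\le2n$ coordinates and realizes $2d$ as a Hamming distance. This proves item 3.

**Satisfiable case.** Read $x\in\{0,1\}^k$ as the initial states together with one seed for each layer. Answer all questions from the bit values given by Lemma 2. The questions of a layer do not depend on its seed. By Lemma 2(1), each transcript therefore has exactly as many preimages as it has copies in $X$. Matching preimages with copies defines a bijection $f$.

Flipping a digit of an initial state changes the final state of only that player. Flipping a digit of the layer-$t$ seed changes $z_i^t$ for at most $P$ players. The other players ask the same questions in later layers and receive the same answers. So every edge has length at most $P+1$, which is at most $k^\varepsilon$ for small $\delta$.

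**Unsatisfiable case.** Suppose that a bijection satisfies

$$L(f)\le\frac{m}{2K^{2^D+1}}.\tag{9}$$

We show by induction on $\ell=0,\dots,G$ that there are a random variable $U$ and a partial copy $\hat z$ of layer $T-D\ell$, with erasure rate at most $1/4+2D\ell/\nu$, such that

$$H(U\mid W_\ell)\lesssim K^{2^D+\ell},\qquad\mathbb E_iH(\hat z_i\mid U,W_\ell)\lesssim1.\tag{10}$$

*Base case.* Obtain $x'$ from $x$ by resampling the coordinates in $A_0$. Each coordinate is flipped with probability $K^{-G}/2$. Perform the flips one at a time. Every intermediate point is uniform given the flip pattern, so

$$\mathbb E\,d(f(x),f(x'))\le\tfrac12kK^{-G}L(f)\le m/4.$$

Let $\hat z_i=z_i^T$ when $z_i^T$ takes a chosen most likely value given $W_0$, and erase it otherwise. The largest probability in a distribution is at least its collision probability. By (5), the erasure rate is thus at most $1/4$. Also $H(\hat z_i\mid W_0)\le1$, so a constant $U$ suffices.

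*Inductive step.* Let $R$ consist of $B=K^{2^D+\ell}$ independent uniform players. By (10), $\mathbb E_RH(\hat z_R\mid W_\ell)\lesssim B$. Lemma 4 gives $\mathbb E_RH(\hat z_R\mid W_{\ell+1})\lesssim KB$.

The expected increments in the chain rule for this entropy are nonincreasing. The increment from one further player is therefore at most their average. We can thus fix $R$ so that, with $W=(W_{\ell+1},\hat z_R)$,

$$H(\hat z_R\mid W_{\ell+1})\lesssim KB,\qquad\mathbb E_iH(\hat z_i\mid W)\lesssim K.$$

Apply Lemma 3 to the $D$ consecutive layers starting at $T-D\ell$ and going down. Their directions are $1,\dots,D$. Begin with $Y_i=\hat z_i$ and $h=1$. Each application squares the entropy bounds, up to factors $\lesssim1$.

After the last application, all $Y_i$ equal a single variable $Y$ with $H(Y\mid W)\lesssim K^{2^D}$. The new partial copy has average entropy $\lesssim1$ given $(Y,W)$. Taking $U=(\hat z_R,Y)$ proves (10) for $\ell+1$. The number of steps depends only on $D$, so all hidden exponents do too.

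*Contradiction.* At $\ell=G$, the variable $W_G$ is constant and $\hat z$ is a partial copy of layer $0$ with erasure rate at most $1/2$. The initial states are jointly uniform, so

$$mPM_0\le H(U)+\sum_iH(\hat z_i\mid U)+\sum_iH(z_i^0\mid\hat z_i).$$

The last sum is at most $mPM_0/2$. By (1), (10) and the definition of $K$,

$$k\lesssim K^{2^D+G}+m\lesssim k/K.$$

Hence $K\le P^C$ with $C$ depending only on $D$. This is false for sufficiently small $\delta$, because $K\ge k^{1/(G+2^D+1)}$.

So (9) fails for every $f$. Since $G+2^D+1=(D+1)(2^D+1)$, we have $K^{2^D+1}\lesssim k^{1/(D+1)}$. By (1), $k^{1-2/(D+1)}\lesssim L(f)$. For small $\delta$, this gives $L(f)\ge k^{1-\varepsilon}$. $\square$

## C.4. Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* We may assume $\varepsilon<1$. Apply Theorem 1 with $\varepsilon/3$. By Proposition 2, both optimal BCDs are at most $2k^{\varepsilon/3}$ in the satisfiable case and at least $k^{1-\varepsilon/3}$ otherwise. The ratio exceeds $k^{1-\varepsilon}$ for large $k$.

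For Euclidean delays, use the vectors of Theorem 1(3). Their distances are $\sqrt{2d}\ge\sqrt2\,d/\sqrt k$. The two bounds become $2\sqrt2\,k^{\varepsilon/6}$ and $\sqrt2\,k^{1/2-\varepsilon/3}$, whose ratio exceeds $k^{1/2-\varepsilon}$.

In either case, an approximation algorithm running in time $2^{k^{1+\delta}}$ would decide satisfiability in time $2^{O(N^{1-\delta^2})}$. This contradicts ETH. $\square$

*Proof of Corollary 1.* For a Euclidean-valued map $f$ on the cube, write $\operatorname{Var}f=\mathbb E\|f-\mathbb Ef\|^2$, and let $Q(f)$ be the mean squared edge length. Then

$$\tfrac14Q(f)\le\operatorname{Var}f\le\tfrac k4Q(f).\tag{11}$$

The first inequality is the triangle inequality in $L_2$. The second is the Poincaré inequality on the cube (Enflo, 1969; O'Donnell, 2014, Sec. 2.3). All labelings have the same variance, so each is a $k$-approximation. On the instances of Theorem 1 we have $Q(f)=2L(f)$, which gives the lower bound. $\square$

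# D. Approximation Ratio Analysis of Algorithm 1 (Sec. 4.3)

The constants $c_0,c_1$ preserve optimal assignments and cannot increase an approximation ratio. We may therefore use pure Euclidean distances. Unless all positions coincide, the optimum is a positive pairwise distance. We analyze the run in which it is rescaled to $1$. For $A\subseteq X$, let $\mathcal N(A)$ be the set of nodes within distance $\rho$ of $A$.

## D.1. Concentration and Expansion

**Lemma 5.** *A node $o$ as required in Step 1 exists. Moreover, for every $A\subseteq X$ and integer $a\ge2$,*

$$|\mathcal N(A)|\ge\tfrac12\min\{\Delta^{-a^2}n,\ \Delta^{8a}|A|\}.\tag{12}$$

*Proof.* Let $\pi^*$ be optimal and put $f(x)=\pi^*(\sum_lx_l2^l\bmod n)$. Every node has one or two preimages under $f$, and every cube edge has length at most $1$.

By (11), $\mathbb E\|f(x)-f(x')\|^2\le k/2$ for independent $x,x'$. So some node $o$ has $\mathbb E\|f(x)-o\|\le\sqrt k\le\rho$. The bounded differences inequality gives

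$$\Pr[\|f(x)-o\|>2\rho]\le e^{-2\rho^2/k}\le\Delta^{-46}.$$

Thus $|F|\le2n\Delta^{-46}\le\Delta^{-36}n$.

For (12), assume $A\ne\emptyset$. Put $h=a^2\log\Delta$ and $b_j=\sum_{i\le j}\binom ki$. Let $s\le k$ be maximal with $b_s\le|f^{-1}(A)|$. Harper's theorem (Harper, 1966) states that the Hamming $\rho$-neighborhood of a set of at least $b_s$ cube vertices has at least $b_{s+\rho}$ vertices. Hence $|\mathcal N(A)|\ge b_{s+\rho}/2$. If $b_{s+\rho}\ge2^{k-h}$, we are done.

Otherwise $s+\rho=k/2-y$ with $y>0$. The standard bound $\binom k{k/2-y}\ge2^{k-4y^2/k}/(k+1)$ gives $4y^2/k\ge h-\log(k+1)\ge h/2$. For $j<s+\rho$, comparing consecutive binomial coefficients gives

$$\frac{b_{j+1}}{b_j}\ge\frac{k-j}{j+1}\ge\frac{k/2+y}{k/2-y}\ge e^{4y/k}\ge2^{2\sqrt{h/k}}.$$

Therefore $b_{s+\rho}\ge2^{2(\rho-1)\sqrt{h/k}}\,b_{s+1}\ge\Delta^{8a}|A|$. $\square$

## D.2. Proof of Theorem 3

*Proof.* Step 1 succeeds by Lemma 5, so every batch has $a\ge6$. We check the remaining steps in order.

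**Routes exist.** Form a layered digraph on $X\times\{0,\dots,a-2\}$, with arcs between consecutive layers for nodes at distance at most $\rho$. A batch is a family of vertex-disjoint paths from $F'$ in the first layer to $X\setminus F$ in the last. If no large enough batch exists, Menger's theorem gives a vertex separator of size less than $|F'|/2\le\frac12\Delta^{-a^2}n$.

Let $R_j$ be the set of nodes reachable in layer $j$ while avoiding the separator. By the maximality of $a$, $|R_0|>\frac12\Delta^{-(a+1)^2}n$. We claim that

$$|R_j|\ge\tfrac14\Delta^{-(a-j)^2}n\qquad(1\le j\le a-2).$$

Put $b=a-j\ge2$. By the bound on $R_0$ or by induction, $|R_{j-1}|\ge\frac14\Delta^{-(b+2)^2}n$. Applying (12) with parameter $b$ gives $|\mathcal N(R_{j-1})|\ge\frac12\Delta^{-b^2}n$. The separator removes at most $\frac14\Delta^{-b^2}n$ of these nodes, which proves the claim.

Thus $|R_{a-2}|\ge\frac14\Delta^{-4}n>|F|$. Some path therefore avoids the separator, a contradiction. Each batch at least halves $F'$, so there are at most $k+1\le\Delta$ batches.

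**Balls can be packed.** The undirected exponential graph has degree at most $2k$, so a ball of radius $j$ has at most $\Delta^j$ vertices. A placed ball of radius $a-2$ excludes at most $\Delta^{2a-4}$ centers for later balls, whose radii are no larger. The total number excluded is at most

$$\sum_{\text{batches}}\Delta^{-a^2+2a-4}n\le\Delta^{-27}n<n.$$

So Step 3 succeeds.

If an edge lies inside one ball, the template maps its endpoints at most $\rho$ apart. For any other edge, each endpoint is outside all balls or on the outer sphere of its ball. Both images then lie in $X\setminus F$. Hence every edge has template length at most $4\rho$.

**The matching exists.** Let $U\subseteq\mathbb Z_n$ be the union of the balls. Join $i\in\mathbb Z_n$ to $p\in X$ if $\|\psi(i)-p\|\le2\rho$. We verify Hall's condition for $U$.

Take a nonempty $U'\subseteq U$. The balls of some batch, with parameter $a$, contain at least $|U'|/\Delta$ of its vertices. Let $A$ be the image of these vertices under $\psi$. Within a batch, a node is the $j$-th entry of at most one route for each $j$. It therefore has at most $\sum_{j\le a-2}(2k)^j\le\Delta^{a-2}$ preimages in that batch. The batch's balls contain at most $\Delta^{-a^2+a-2}n$ vertices in total. Thus

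$$|A|\ge\Delta^{1-a}|U'|,\qquad|U'|\le\Delta^{-a^2+a-1}n.$$

Applying (12) with parameter $a-1$ gives $|\mathcal N(A)|\ge|U'|$. So some matching covers $U$.

Matching each ball's center to the start of its route covers $F$. In a bipartite graph, if one matching covers a set on one side and another covers a set on the other side, then a single matching covers both sets (Mendelsohn & Dulmage, 1958). Take a matching that covers $U$ and $F$. Every unmatched vertex has $\psi(i)=o$, and every unmatched node lies within $2\rho$ of $o$. Pairing them arbitrarily gives a perfect matching, so Step 4 succeeds.

Every edge of the resulting assignment has length at most $2\rho+4\rho+2\rho=8\rho$. There are $O(n^2)$ scales, and each needs polynomially many flow, search and matching computations. $\square$
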